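# A short proof of the strong law of large numbers for conditional expectations

Claude

*Autonomous unpublished manuscript*

Kozek, Leslie and Schuster (1998) proved that the Nadaraya–Watson estimator of $r(x)=\mathrm E(Y|X=x)$ converges with probability 1 at almost every $x$, provided that $\mathrm E|Y|<\infty$ and that the distribution of $X$ satisfies a regularity condition, their Assumption κ. We give a short proof of this theorem. The contribution of the large responses needs only an upper bound, and one is obtained by letting each observation keep the window that was in force when it arrived. This turns a triangular array into a single sequence of independent random variables, to which Kolmogorov's variance criterion applies. The same proof works for any window widths decreasing to zero, under a condition strictly weaker than Assumption κ.

*Keywords:* conditional expectation; Nadaraya–Watson estimator; nonparametric regression; semi-recursive estimator; strong law of large numbers

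## 1. Introduction and summary

Consider independent, identically distributed pairs $(X,Y),(X_1,Y_1),(X_2,Y_2),\dots$ with values in $\mathbb R^d\times\mathbb R$ and with $\mathrm E|Y|<\infty$. Write $\mu$ for the distribution of $X$ and

$$r(x)=\mathrm E(Y|X=x). \tag{1.1}$$

Let $B(x,h)$ be the Euclidean ball with centre $x$ and radius $h$; the balls may be taken all open or all closed. For the kernel $K=I_{B(0,1)}$ and positive window widths $h_n$, the estimator of Nadaraya (1964) and Watson (1964) is

$$\hat r_n(x)=\sum_{i=1}^nY_iK_{i,n}\Big/\sum_{i=1}^nK_{i,n},\qquad K_{i,n}=K\Big(\frac{x-X_i}{h_n}\Big), \tag{1.2}$$

with $0/0=0$.

For bounded $Y$, convergence of $\hat r_n(x)$ with probability 1 (w.p. 1) at $\mu$-almost every ($\mu$ a.e.) $x$ follows from an exponential inequality (Devroye 1981; Greblicki *et al.* 1984). The main theorem of Kozek *et al.* (1998), stated below as Theorem 1, requires only a first moment. The difficulty is that the window shrinks, so that observations leave the sums in (1.2) as well as enter them. The original proof handles this by dyadic blocks, two random rankings of the sample, a conditional maximal inequality and Loève's lemma for events.

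Our proof uses none of these devices. It rests on the observation that, for non-increasing $h_n$ and $W_i\ge0$,

$$\sum_{i=1}^nW_iK_{i,n}\le\sum_{i=1}^nW_iK_{i,i}. \tag{1.3}$$

The summands on the right do not depend on $n$. There are then three steps.

- The bounded part of $Y$ is treated by the usual exponential inequality.
- The remainder is bounded by (1.3), and Kolmogorov's criterion is applied to the right-hand side.
- Under Assumption κ, (1.3) loses only a constant factor. This is harmless, because the conditional mean of the remainder can be made arbitrarily small.

The ingredients are known. The right-hand side of (1.3) is the numerator of the semi-recursive estimator of Devroye and Wagner (1980). The closest earlier work is Walk (2001), where that estimator is shown to converge w.p. 1 at $\mu$ a.e. $x$ for every $\mu$ and every integrable $Y$. Our Lemma 2 and inequality (3.5) amount to a one-sided version of Walk's theorem. We prove them in full, but claim no novelty for them or for their truncation and covering argument. The covering by cones is that of Stone (1977). Passing from bounded to integrable responses by means of an upper bound is also a familiar method; see Algoet and Györfi (1999) and Györfi *et al.* (2002, Chapter 25). Our contribution is the use of (1.3) to bring these tools to bear on the non-recursive estimator (1.2). We are not aware of an earlier proof of Theorem 1 along these lines.

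Section 2 states the results and Section 3 proves them. The Appendix (Section 4) records the two classical theorems that we quote, the differentiation theorem and Kolmogorov's criterion. No result from the literature on regression estimation is assumed.

## 2. The main results

Put

$$p_n(x)=\mu(B(x,h_n)),\qquad \gamma_x(n)=np_n(x),\qquad \Gamma_x(n)=\sum_{i=1}^np_i(x). \tag{2.1}$$

Thus $\gamma_x(n)$ and $\Gamma_x(n)$ are the expectations of the two sides of (1.3) when all $W_i=1$. We drop $x$ from the notation when it is fixed.

For $h_n=Cn^{-\delta}$, with $C>0$ and $0<\delta<1/d$, the hypothesis of Kozek *et al.* (1998) is the following.

**Assumption κ.** *There is a countable subset of $[1-d\delta,1]$ such that, for $\mu$ a.e. $x$, some $\kappa=\kappa(x)$ in this subset satisfies*

$$0<\liminf_{n\to\infty}\frac{\gamma_x(n)}{n^\kappa}\le\limsup_{n\to\infty}\frac{\gamma_x(n)}{n^\kappa}<\infty. \tag{2.2}$$

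**Theorem 1 (Kozek *et al.* 1998).** *Suppose that $\mathrm E|Y|<\infty$, that $h_n=Cn^{-\delta}$ with $0<\delta<1/d$, and that Assumption κ holds. Then, for $\mu$ a.e. $x$,*

$$\lim_{n\to\infty}\hat r_n(x)=r(x)\qquad\text{w.p. }1. \tag{2.3}$$

By Fubini's theorem, the order of 'for $\mu$ a.e. $x$' and 'w.p. 1' is immaterial.

The proof uses neither the countability of the set of exponents nor the exact form of $h_n$, and it gives the following extension.

**Theorem 2.** *Suppose that $\mathrm E|Y|<\infty$ and $h_n\searrow0$, and let $\mu$ be arbitrary. Then (2.3) holds for $\mu$ a.e. $x$ in the set where*

$$\Gamma_x(n)=O(\gamma_x(n))\qquad\text{as } n\to\infty. \tag{2.4}$$

**Example 1.** Let $X=2\sum_{k\ge1}U_k3^{-k}$, where the $U_k$ are independent with $\Pr(U_k=1)=2/5$ and $\Pr(U_k=0)=3/5$. Let $h_n=n^{-\delta}/2$ with $0<\delta<1$. We show in Lemma 4 that (2.4) holds $\mu$ a.e., while (2.2) fails $\mu$ a.e. Hence Theorem 2 is strictly more general than Theorem 1. (In particular, a biased Cantor measure need not satisfy Assumption κ, contrary to Remark 5 of Kozek *et al.* 1998.)

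**Remark 1.** We do not address the question whether (2.3) holds with no assumption on $\mu$.

## 3. Proofs of the theorems

For a Borel function $f$ with $\mathrm E|f(Y)|<\infty$, write

$$r_f(x)=\mathrm E(f(Y)|X=x),\qquad S_n(f)=\sum_{i=1}^nf(Y_i)K_{i,n}.$$

We consider only points $x$ in the support of $\mu$, so that $p_n>0$ for every $n$. By the differentiation theorem (Lemma 5),

$$\frac{\mathrm Ef(Y_1)K_{1,n}}{p_n}=\frac1{p_n}\int_{B(x,h_n)}r_f\,\mathrm d\mu\longrightarrow r_f(x)\qquad\text{for }\mu\text{ a.e. }x. \tag{3.1}$$

**Proof of Theorem 1.** If (2.2) holds at $x$, there are constants $a,b>0$ with $an^\kappa\le\gamma(n)\le bn^\kappa$ for all $n$. Since $0<\kappa\le1$, we have $\Gamma(n)\le b\sum_{i\le n}i^{\kappa-1}\le bn^\kappa/\kappa$. So for $\mu$ a.e. $x$ there is a finite $c=c(x)$ such that

$$\Gamma(n)\le c\,\gamma(n)\ \text{ for all } n,\qquad\text{and}\qquad \gamma(n)/\ln n\to\infty. \tag{3.2}$$

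From now on we use only (3.2) and $h_n\searrow0$.

**Lemma 1.** *If $f$ is bounded, then $S_n(f)/\gamma(n)\to r_f(x)$ w.p. 1, for $\mu$ a.e. $x$ satisfying (3.2).*

**Proof.** We may assume that $|f|\le1$. Let $V=f(Y_1)K_{1,n}$ and $0<t\le1$. Since $\mathrm EV^2\le p_n$, and $\mathrm e^u\le1+u+u^2$ for $|u|\le1$, we have $\mathrm E\,\mathrm e^{\pm tV}\le\exp(\pm t\,\mathrm EV+t^2p_n)$. Independence and Markov's inequality give

$$\Pr\big(|S_n(f)-\mathrm ES_n(f)|>2t\gamma(n)\big)\le2\exp(-t^2\gamma(n)).$$

By (3.2) this is summable in $n$ for every such $t$. The Borel–Cantelli lemma and (3.1) finish the proof. □

The next lemma will give both the truncation estimate and the variance estimate. It holds for every $\mu$.

**Lemma 2.** *If $f\ge0$ and $\mathrm Ef(Y)<\infty$, then for $\mu$ a.e. $x$*

$$\sum_{i=1}^\infty\mathrm E\Big[K_{i,i}\min\Big(1,\frac{f(Y_i)^2}{\Gamma_x(i)^2}\Big)\Big]<\infty. \tag{3.3}$$

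**Proof.** Cover the unit sphere by finitely many closed subsets of diameter at most 1, say $N$ of them. The $N$ cones that they generate cover $\mathbb R^d$. Any two points $u,v$ of the same cone satisfy

$$\|u-v\|\le\max(\|u\|,\|v\|), \tag{3.4}$$

because $\|se-te'\|\le(s-t)+t\|e-e'\|\le s$ when $s\ge t\ge0$ and $e,e'$ are unit vectors at distance at most 1.

Fix $z\in\mathbb R^d$, $w\ge0$ and one of the cones, $\mathscr V$. Put

$$\varphi(t)=\min(1,w^2/t^2),\qquad D_i=(z+\mathscr V)\cap B(z,h_i),\qquad s_i=\sum_{j=1}^i\mu(D_j),\qquad s_0=0.$$

If $x\in D_i$ and $j\le i$, then $x\in D_j$, and so $D_j\subset B(x,h_j)$ by (3.4). Hence $\Gamma_x(i)\ge s_i$ for $x\in D_i$. As $\varphi$ is non-increasing, we obtain (omitting the terms with $\mu(D_i)=0$)

$$\sum_i\int_{D_i}\varphi(\Gamma_x(i))\,\mu(\mathrm dx)\le\sum_i(s_i-s_{i-1})\varphi(s_i)\le\int_0^\infty\varphi(t)\,\mathrm dt=2w.$$

Summing over the cones gives

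$$\sum_{i=1}^\infty\int_{B(z,h_i)}\min\Big(1,\frac{w^2}{\Gamma_x(i)^2}\Big)\mu(\mathrm dx)\le2Nw.$$

Now substitute $(z,w)=(X,f(Y))$ and take expectations. By Tonelli's theorem, the $\mu$-integral of the series (3.3) is at most $2N\,\mathrm Ef(Y)<\infty$. □

**Lemma 3.** *If $f\ge0$ and $\mathrm Ef(Y)<\infty$, then $\limsup_nS_n(f)/\gamma(n)\le c\,r_f(x)$ w.p. 1, for $\mu$ a.e. $x$ satisfying (3.2).*

**Proof.** Fix $x$ satisfying (3.1)–(3.3), and note that $\Gamma(n)\ge\gamma(n)\to\infty$. Let

$$\xi_i=f(Y_i)K_{i,i},\qquad\eta_i=\min(\xi_i,\Gamma(i)).$$

The $\eta_i$ are independent, and (3.3) says that $\sum_i\mathrm E\eta_i^2/\Gamma(i)^2<\infty$. This has two consequences, each valid w.p. 1. First, $\sum_i\eta_i^2/\Gamma(i)^2<\infty$, so for all large $i$ we have $\eta_i<\Gamma(i)$ and hence $\eta_i=\xi_i$. Second, $\sum_{i\le n}(\eta_i-\mathrm E\eta_i)=o(\Gamma(n))$ by Kolmogorov's criterion (Lemma 6).

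Moreover, $\mathrm E\eta_i\le\mathrm E\xi_i=(r_f(x)+o(1))\,p_i$ by (3.1). Since $\sum_{i\le n}p_i=\Gamma(n)\to\infty$, it follows that

$$\limsup_{n\to\infty}\frac1{\Gamma(n)}\sum_{i=1}^n\xi_i\le r_f(x)\qquad\text{w.p. }1. \tag{3.5}$$

Finally, (1.3) and (3.2) give $S_n(f)/\gamma(n)\le c\,\Gamma(n)^{-1}\sum_{i\le n}\xi_i$. □

To complete the proof of Theorem 1, let $f_M(y)=yI(|y|\le M)$ and $g_M(y)=|y|I(|y|>M)$ for $M=1,2,\dots$. Then

$$\Big|\sum_{i=1}^nY_iK_{i,n}-S_n(f_M)\Big|\le S_n(g_M),\qquad\text{and}\qquad|r-r_{f_M}|\le r_{g_M}\quad\mu\text{ a.e.}$$

Apply Lemma 1 to each $f_M$ and Lemma 3 to each $g_M$. For $\mu$ a.e. $x$ satisfying (3.2) we find that, w.p. 1 and for all $M$,

$$\limsup_{n\to\infty}\Big|\frac1{\gamma(n)}\sum_{i=1}^nY_iK_{i,n}-r(x)\Big|\le(c+1)\,r_{g_M}(x).$$

The constant $c$ does not depend on $M$. As $M\to\infty$, $r_{g_M}\to0$ $\mu$ a.e. by dominated convergence for conditional expectations. So the numerator of (1.2), divided by $\gamma(n)$, tends to $r(x)$. By Lemma 1 with $f=1$, the denominator divided by $\gamma(n)$ tends to 1. This proves (2.3). □

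**Proof of Theorem 2.** It suffices to deduce (3.2) from (2.4) at points of the support of $\mu$. The first part of (3.2) is immediate. It implies that, for $n>m$,

$$c\,\gamma(n)\ge\Gamma(n)\ge\sum_{i=m}^n\frac{\gamma(i)}i\ge\frac{\Gamma(m)}c\ln\frac nm .$$

Taking $m=1$ shows that $\Gamma(n)\to\infty$. Since $\liminf_n\gamma(n)/\ln n\ge\Gamma(m)/c^2$ for every $m$, the second part of (3.2) follows. □

It remains to verify Example 1, which plays no part in the proofs above.

**Lemma 4.** *In Example 1,*

(a) *condition (2.4) holds at every point of the Cantor set;*

(b) *for $\mu$ a.e. $x$, no $\kappa$ satisfies (2.2).*

**Proof.** Let $x$ belong to the Cantor set, and let $m_k$ be the mass of the interval of the $k$th generation that contains $x$, with $m_0=1$. The ratio $m_k/m_{k-1}$ is $2/5$ or $3/5$, according to the $k$th digit of $x$. The intervals of the $k$th generation have length $3^{-k}$ and are at least $3^{-k}$ apart, and $\mu$ has no atoms. Therefore

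$$m_k\le\mu(B(x,h))\le m_{k-1}\le3m_k\qquad\text{for }3^{-k}\le h<3^{1-k},\ k\ge1. \tag{3.6}$$

(a) The sequence $3^km_k$ increases, so (3.6) gives $p_i/h_i\le9p_n/h_n$ for $i\le n$. Hence

$$\Gamma(n)\le9p_n\sum_{i=1}^n(n/i)^\delta\le\frac{9\gamma(n)}{1-\delta}.$$

(b) Suppose that (2.2) holds at $x$, and put $\alpha=(1-\kappa)/\delta$. Then $p_n/h_n^\alpha$ is bounded away from 0 and $\infty$. For large $k$ the interval $[3^{-k},3^{1-k})$ contains some $h_n$, so by (3.6) the sequence $3^{\alpha k}m_k$ is also bounded away from 0 and $\infty$. Along a run of $L$ equal digits this sequence is multiplied by $(\frac25 3^\alpha)^L$ or by $(\frac35 3^\alpha)^L$, and at least one of the two bases differs from 1. Thus $x$ cannot have arbitrarily long runs of both digits. But $\mu$ a.e. $x$ has such runs. □

## 4. Appendix

The following two classical results were used without proof.

**Lemma 5 (Lebesgue–Besicovitch differentiation theorem; Wheeden and Zygmund 1977, Theorem 10.49; Evans and Gariepy 1992, Section 1.7).** *Let $\mu$ be a Borel probability measure on $\mathbb R^d$ and let $g\in L^1(\mu)$. Then, for $\mu$ a.e. $x$,*

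$$\lim_{h\to0}\frac1{\mu(B(x,h))}\int_{B(x,h)}g\,\mathrm d\mu=g(x).$$

The statement for open balls follows from that for closed balls, since an open ball is an increasing union of concentric closed balls.

**Lemma 6 (Kolmogorov's criterion; Petrov 1975, Chapter 9, Theorem 14).** *Let $\eta_1,\eta_2,\dots$ be independent random variables with finite variances, and let $0<b_n\nearrow\infty$. If $\sum_n\operatorname{var}(\eta_n)/b_n^2<\infty$, then*

$$\frac1{b_n}\sum_{i=1}^n(\eta_i-\mathrm E\eta_i)\to0\qquad\text{w.p. }1.$$

## References

Algoet, P. and Györfi, L. (1999) Strong universal pointwise consistency of some regression function estimates. *J. Multivariate Anal.*, **71**, 125–144.

Devroye, L. (1981) On the almost everywhere convergence of nonparametric regression function estimates. *Ann. Statist.*, **9**, 1310–1319.

Devroye, L. and Wagner, T.J. (1980) On the $L_1$ convergence of kernel estimators of regression functions with applications in discrimination. *Z. Wahrscheinlichkeitstheorie Verw. Geb.*, **51**, 15–25.

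Evans, L.C. and Gariepy, R.F. (1992) *Measure Theory and Fine Properties of Functions*. Boca Raton, FL: CRC Press.

Greblicki, W., Krzyżak, A. and Pawlak, M. (1984) Distribution-free pointwise consistency of kernel regression estimate. *Ann. Statist.*, **12**, 1570–1575.

Györfi, L., Kohler, M., Krzyżak, A. and Walk, H. (2002) *A Distribution-Free Theory of Nonparametric Regression*. New York: Springer-Verlag.

Kozek, A.S., Leslie, J.R. and Schuster, E.F. (1998) On a universal strong law of large numbers for conditional expectations. *Bernoulli*, **4**, 143–165.

Nadaraya, E.A. (1964) On estimating regression. *Theory Probab. Appl.*, **9**, 141–142.

Petrov, V.V. (1975) *Sums of Independent Random Variables*. New York: Springer-Verlag.

Stone, C.J. (1977) Consistent nonparametric regression. *Ann. Statist.*, **5**, 595–645.

Walk, H. (2001) Strong universal pointwise consistency of recursive regression estimates. *Ann. Inst. Statist. Math.*, **53**, 691–707.

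Watson, G.S. (1964) Smooth regression analysis. *Sankhyā Ser. A*, **26**, 359–372.

Wheeden, R.L. and Zygmund, A. (1977) *Measure and Integral*. New York: Marcel Dekker.
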